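# The key capacity of Gabor-filtered laser speckle at high signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

*The length of a key derived from laser speckle is limited by the mutual information between the Gabor coefficients of two measurements. Škorić estimated this quantity by treating the coefficients as Gaussian variables. We analyse the same model (random source phases, independent phase perturbations, white Gaussian detector noise) without that approximation. The coefficients are unquantised and lie on a sufficiently fine lattice, and we take the limit of a large image that subtends a small angle.*

*We prove that the mutual information per optical mode converges, and that it equals the largest key rate obtainable from a single pair of images. We determine it, in terms of the spectrum of an explicit random matrix, up to an error that vanishes at high signal-to-noise ratio, uniformly in the perturbation strength. For a fixed intensity correlation $Q<1$ it tends to $\ln[1/(1-Q)]$. For noiseless enrolment we also obtain a closed-form upper bound that holds at every noise level and is tight to within an additive constant. The Gaussian estimate turns out to be neither an upper nor a lower bound.*

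**Keywords:** Physical Unclonable Function, speckle, Gabor transform, mutual information, key extraction, phase retrieval

## 1 Introduction

### 1.1 Keys from speckle patterns

An optical Physical Unclonable Function is a scattering token that is recognised by the speckle it produces [2]. To turn the speckle into a key, one records an image at enrolment, applies Gabor filters, and computes a key together with public helper data. Later the key has to be recovered from a second image. That image differs from the first because the token or its alignment has changed, and because the detector is noisy. The mutual information between the two measurements limits the key length [3, 4].

### 1.2 Earlier work on the mutual information

Škorić [1] modelled the changes as random phase shifts in the source plane. Let $G$ and $\hat G$ be the Gabor coefficients before and after the shifts, $\delta G$ the detector noise, and $Q$ the intensity correlation. Replacing the joint distribution by a Gaussian, he obtained for $\mathbf I(G;\hat G+\delta G)$ the expression

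$$
\mathbf I_{\rm Gauss}=\tfrac12\ln\det(1+\Sigma_N^{-1}\Sigma_G)-\tfrac12\ln\det\big(1+(1-Q^2)\Sigma_N^{-1}\Sigma_G\big), \tag{1}
$$

where $\Sigma_G$ and $\Sigma_N$ are the covariances of $G$ and $\delta G$. This was put forward as an upper bound on the reproducible information.

Ignatenko et al. [5] estimated the secrecy rate of binarised coefficients from data, and extended the coding theorem to ergodic sources. Fayard et al. [6] computed the mutual information between reflected and transmitted speckle to leading order in weak correlations. Nikolopoulos [7] bounded key lengths in terms of the bit error rate and min-entropy of a binarised response. Chen et al. [8] derived the high signal-to-noise law for intensity detection with one detector per mode, and treated oversampled detection numerically. For one-dimensional signals, Mecozzi and Shtaif [9] and Tasbihi and Kschischang [10] showed that square-law detection loses at most one bit per mode, by counting the fields that share an intensity.

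To our knowledge, the mutual information in the model of [1] has not been determined.

### 1.3 Contributions and outline

The Gabor coefficients are quadratic functions of the optical field, and an image has about twice as many real Fourier components as the field has real parameters. A covariance matrix does not register this constraint. We therefore work with the field itself.

Section 2 states the model and the main theorem. The following results hold for sufficiently fine Gabor lattices, in the large image limit defined there.

- In Section 3 we show that the linear response of the coefficients to the field has a finite log-determinant per mode. We also show that the ambiguities of phase retrieval carry no entropy per unit area.
- In Section 4.1 we prove that, for fixed $Q<1$, the information per mode tends to $\ln[1/(1-Q)]$ as the detector noise vanishes.
- In Section 4.2 we show that the mutual information is attained as a key length.
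- In Sections 4.3 and 4.4 we obtain the low-noise asymptotics uniformly in $Q$, for noiseless and for noisy enrolment.
- In Section 4.5 we give bounds at every noise level, for noiseless enrolment.
- In Section 5 we show that, at low noise, (1) is too small for strong perturbations and too large for weak ones.

## 2 The random phase model

### 2.1 Definitions

We use the model of [1]. Light of wavelength $\lambda$ leaves a disc of radius $R$, made of regions of area $\lambda^2$ with independent uniform phases, and is detected at distance $z$. We measure lengths in units of the speckle size $M=\lambda z/(2\pi R)$, intensities in units of their mean $I_{\rm av}$, and information in nats.

For $b>0$ let $\Lambda_b=\{p\in(2\pi/b)\mathbb Z^2:|p|<1\}$. In the Fresnel approximation the intensity is $I=|A|^2$, where

$$
A(x)=|\Lambda_z|^{-1/2}\sum_{p\in\Lambda_z}\alpha_p e^{ip\cdot x} \tag{2}
$$

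and the $\alpha_p$ are independent and uniform on the unit circle. The quadratic Fresnel phases are absorbed in $\alpha_p$ or cancel in $|A|^2$.

The perturbed field $\hat A$ has amplitudes $\alpha_pe^{i\varepsilon_p}$. The $\varepsilon_p$ are i.i.d., independent of $\alpha$, with an arbitrary fixed law. We put $Q=|\mathbb E e^{i\varepsilon}|^2$. The uniform law on $(-q,q]$ used in [1] gives $Q=\sin^2q/q^2$. A global phase is invisible, so we may assume $\mathbb Ee^{i\varepsilon}=\sqrt Q$.

A *Gabor set* consists of a width $w$, a lattice constant $\ell$, and wave vectors $k_1,\dots,k_r$ such that the $2r$ vectors $\pm k_j$ are distinct. The vector $G$ has components

$$
G_j(x_0)=\int\Gamma_j(x-x_0)I(x)\,d^2x,\qquad \Gamma_j(x)=\frac{e^{-|x|^2/2w^2}}{2\pi w^2}\sin(k_j\cdot x),
$$

with $x_0\in\ell\mathbb Z^2\cap[0,L)^2$. The Fourier transform of $\Gamma_j$ is $-iH_j$, where

$$
H_j(p)=e^{-w^2(|p|^2+|k_j|^2)/2}\sinh(w^2k_j\cdot p).
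$$

Write $H=(H_1,\dots,H_r)^{\rm T}$ and $\mathbb L=(2\pi/\ell)\mathbb Z^2$. The *aliases* of $p$ are the points $p+a$ with $a\in\mathbb L$ and $|p+a|<2$. We call the Gabor set **resolving** if, for almost every $p$, the values of $H$ at the aliases of $p$ are linearly independent. Either of the following conditions suffices.

- $\ell\le\pi/2$. There is then at most one alias, and $H\ne0$ almost everywhere.
- $\ell\le\pi/\sqrt2$, and $k_1,k_2$ are not parallel. There are then at most two aliases, say $p$ and $p+a$. Put $u_j=w^2k_j\cdot p$ and $b_j=w^2k_j\cdot a$. The relevant determinant is a positive multiple of $\sinh u_1\sinh(u_2+b_2)-\sinh u_2\sinh(u_1+b_1)$. This analytic function is not identically zero, as one sees by setting $u_1=0$ or $u_2=0$.

The Gabor set of [1], with two perpendicular wave vectors and $\ell=5/3$ in the numerical examples, is therefore resolving.

The detector adds independent white Gaussian noise with covariance $N_I^2t_{\rm pix}\,\delta(x-x')$, where $t_{\rm pix}$ is the pixel area. We define the signal-to-noise ratio (SNR) and the number of modes in the image by

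$$
S=\frac{4\pi M^2I_{\rm av}^2}{N_I^2t_{\rm pix}},\qquad n=\frac{L^2}{4\pi M^2}.
$$

The second measurement is $Y=\hat G+\delta G$. The enrolled data are either $G$, as in [1], or $Y'=G+\delta G'$, with independent noise of SNR $S'$.

The **large image limit** is any limit in which $L\to\infty$ and $L/z\to0$, while the Gabor set, the perturbation law and the SNRs stay fixed.

A key extraction scheme maps the enrolled data and private randomness to a key $K$ in a finite set $\mathcal K$, and to helper data $W$. The rate $\mathcal R$ is *achievable* if there are schemes with $\ln|\mathcal K|=n\mathcal R+o(n)$ and conditional entropy $\mathsf H(K|W)=\ln|\mathcal K|-o(n)$, for which $K$ is recovered from $(Y,W)$ with probability tending to one. The *key capacity* is the supremum of the achievable rates.

### 2.2 Main result

**Theorem.** *Let the Gabor set be resolving.*

**(a)** *For all $Q\in[0,1]$ and $S>0$ the large image limits*

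$$
\mathcal R_1(Q,S)=\lim\frac{\mathbf I(G;Y)}n,\qquad \mathcal R_2(Q,S)=\lim\frac{\mathbf I(Y';Y)}n\quad(S'=S)
$$

*exist. They are the key capacities for noiseless and noisy enrolment, respectively.*

**(b)** *The eigenvalue distributions $\nu_T$ defined in Section 3.1 converge weakly to a probability measure $\nu$ on $(0,\infty)$. It depends only on the Gabor set, and $\int|\ln\mu|\,d\nu(\mu)<\infty$. For $j=1,2$,*

$$
\lim_{S\to\infty}\ \sup_{0\le Q\le1}\left|\mathcal R_j(Q,S)+\int\ln\Big(1-Q+\frac j{S\mu}\Big)d\nu(\mu)\right|=0. \tag{3}
$$

**(c)** *There is a constant $C$, depending only on the Gabor set, such that for all $Q$ and $S$*

$$
\ln\frac{1+S}{1+(1-Q)S}-C\ \le\ \mathcal R_1(Q,S)\ \le\ \ln\frac{1+S}{1+(1-Q)S}. \tag{4}
$$

In particular, as $S\to\infty$,

$$
\mathcal R_j(Q,S)\to\ln\frac1{1-Q}\quad(Q<1),\qquad \mathcal R_j(1,S)=\ln\frac Sj+\int\ln\mu\,d\nu+o(1). \tag{5}
$$

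From now on the Gabor set is resolving. The letters $c,C$ denote positive constants that may depend on it.

### 2.3 Reduction to a periodic pattern

The matrix $\ell^{-2}\sum_{a\in\mathbb L}H(p+a)H(p+a)^{\rm T}$ is continuous and periodic in $p$. It is positive definite, because the distinct exponentials $a\mapsto e^{\pm w^2k_j\cdot a}$ are linearly independent on $\mathbb L$. Up to the factor $4\pi/S$, it is the Fourier symbol of the noise covariance. Hence $c/S\le\Sigma_N\le C/S$.

Take a torus of side $T\in\ell\mathbb N$, and put $n_T=|\Lambda_T|$ and $v=4\pi n_T/T^2$. Note that $v\to1$ as $T\to\infty$. For $X\in\mathbb R^{2n_T}$ define

$$
A_X(x)=\frac{\sqrt{2\pi}}T\sum_{p\in\Lambda_T}(X_{p,1}+iX_{p,2})e^{ip\cdot x},\qquad \|A_X\|^2=2\pi|X|^2.
$$

Here $\|\cdot\|$ is the $L^2$ norm on the torus. Let $\mathcal G$ map a periodic function to its Gabor coefficients in one period. The same symbol gives $c\le\mathcal G\mathcal G^*\le C$. The whitened filter $U=(\mathcal G\mathcal G^*)^{-1/2}\mathcal G$ has norm one.

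Let $X,\hat X$ be jointly Gaussian standard vectors with cross-covariance $\sqrt Q$ times the identity. After whitening and rescaling, the noisy Gabor coefficients of $|A_X|^2$ and $|A_{\hat X}|^2$ are

$$
Y_T'=\sqrt{S'}f(X)+Z',\qquad Y_T=\sqrt Sf(\hat X)+Z,\qquad f(X)=\frac{U|A_X|^2}{\sqrt{4\pi}}, \tag{6}
$$

where $Z,Z'$ are independent standard Gaussian vectors.

**Lemma 1.** *The following limits exist and satisfy*

$$
\mathcal R(Q,S):=\lim\frac{\mathbf I(\alpha;Y)}n=\lim_{T\to\infty}\frac{\mathbf I(X;Y_T)}{n_T},
$$

$$
\mathcal R(Q,S,S'):=\lim\frac{\mathbf I(Y';Y)}n=\lim_{T\to\infty}\frac{\mathbf I(Y'_T;Y_T)}{n_T}.
$$

*Let $\iota$ be the logarithm of the joint density of $(Y',Y)$ divided by the product of its marginals. Then $\iota(Y',Y)/n\to\mathcal R(Q,S,S')$ in probability.*

The proof is in Appendix A.

## 3 Information about the field in the Gabor coefficients

### 3.1 Second order statistics

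The field $A_X$ has covariance $C_A(x)=4\pi T^{-2}\sum_{p\in\Lambda_T}e^{ip\cdot x}$. Its intensity has mean $v$ and covariance $|C_A|^2$. As an operator, the latter has norm at most $\int|C_A|^2=4\pi v$, and trace $v^2T^2$. Therefore

$$
\operatorname{Cov}f(X)\le v,\qquad \operatorname{tr}\operatorname{Cov}f(X)\le vn_T. \tag{7}
$$

The derivative of $f$ at $X$ is $J_X=UJ_X^0$, where

$$
J^0_Xh=(4\pi)^{-1/2}\big(\bar A_XA_h+A_X\bar A_h\big).
$$

We define $\nu_T$ as the expected empirical distribution of the $2n_T$ eigenvalues of $J_X^{\rm T}J_X$. We define $\nu_T^0$ in the same way from $J_X^0$.

Let $E$ be the complex span of $\{e^{ip\cdot x}:p\in\Lambda_T\}$. The map $h\mapsto(A_h,\bar A_h)/\sqrt{4\pi}$ extends to a unitary map from $\mathbb C^{2n_T}$ to $E\oplus E$. So $J_X^0$ has the same singular values as

$$
E\oplus E\ni(g_1,g_2)\mapsto\bar A_Xg_1+A_Xg_2. \tag{8}
$$

Taking the trace in the basis of plane waves gives

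$$
\int\mu\,d\nu_T\le\int\mu\,d\nu_T^0=v. \tag{9}
$$

### 3.2 Small eigenvalues of the linear response

Let $\mathcal E$ be the space of real trigonometric polynomials on the torus with frequencies $|p|<2$. It contains all intensities and the range of $J_X^0$. Its dimension is at most $Cn_T$.

**Lemma 2.** *There is a nondecreasing function $b\ge0$ with $\int_0^1b(\epsilon)\,d\epsilon/\epsilon<\infty$ and the following property. For each fixed $\epsilon>0$, the quadratic form $|Uu|^2$ on $\mathcal E$ has at most $n_T(b(\epsilon)+o(1))$ eigenvalues below $\epsilon$ as $T\to\infty$.*

*Proof.* Put $\mathcal Z=[-\pi/\ell,\pi/\ell)^2$. For $u=T^{-1}\sum u_pe^{ip\cdot x}\in\mathcal E$, Parseval's identity on the sampling lattice gives

$$
|Uu|^2\ge c\sum_{p\in\mathcal Z\cap(2\pi/T)\mathbb Z^2}\Big|\sum_{a\in\mathbb L}H(p+a)u_{p+a}\Big|^2.
$$

Only finitely many sets $\{a\in\mathbb L:|p+a|<2\}$ occur for $p\in\mathcal Z$. For each of them, the Gram determinant of the vectors $H(p+a)$ is real-analytic in $p\in\mathbb R^2$. It is not identically zero, since the conditions $|p+a|<2$ are open and the Gabor set is resolving.

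Let $\mathcal D(p)$ be the product of these determinants. The Gram matrices are bounded on $\mathcal Z$, so their least eigenvalues are at least $c\mathcal D(p)$. The number of eigenvalues below $\epsilon$ is thus at most $C$ times the number of grid points in the compact set $\{p\in\overline{\mathcal Z}:c\mathcal D(p)\le\epsilon\}$.

Take for $b(\epsilon)$ a large multiple of the area of this set. The required integral converges because the logarithm of the modulus of a nonzero real-analytic function is locally integrable. ∎

**Lemma 3.** *Every weak limit point $\nu$ of $\nu_T$ is a probability measure on $(0,\infty)$ with $\int|\ln\mu|\,d\nu<\infty$.*

*Proof.* By (9) the family is tight and $\int\mu\,d\nu\le1$. In Appendix B we construct functions $F_T\ge0$ with

$$
\nu_T^0([0,\epsilon))\le F_T(\epsilon)+C/T,\qquad\int_0^1F_T(\epsilon)\frac{d\epsilon}\epsilon\le C. \tag{10}
$$

Intersect a subspace on which $\|J_X^0h\|^2\ge\epsilon|h|^2$ with the preimage under $J^0_X$ of a subspace on which $|Uu|^2\ge\epsilon\|u\|^2$. Counting codimensions and using Lemma 2, we find

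$$
\nu([0,\epsilon^2))\le\liminf F_T(\epsilon)+b(\epsilon),
$$

where $T$ runs through the subsequence defining $\nu$. Now integrate against $d\epsilon/\epsilon$ and apply Fatou's lemma. ∎

Fix one limit point $\nu$. We will see in Section 4.3 that there is only one. Put

$$
\chi=\int\ln\mu\,d\nu,\qquad\Psi(u)=\int\ln(1+u\mu)\,d\nu,\qquad\omega(y)=\int\ln(1+y/\mu)\,d\nu.
$$

By Lemma 3 and dominated convergence,

$$
\Psi(u)=\ln u+\chi+\omega(1/u),\qquad\lim_{y\downarrow0}\omega(y)=0. \tag{11}
$$

### 3.3 The number of fields compatible with an image

Lemma 3 concerns small changes of the field. We also need to control distant fields that have nearly the same intensity. Let $\mathcal B_\beta$ be the set of entire functions on $\mathbb C^2$ with

$$
|A(\zeta)|\le\beta(1+|\zeta|)^3e^{|\operatorname{Im}\zeta|}.
$$

By Montel's theorem it is compact under locally uniform convergence. Write $\|A\|_\rho=\sup\{|A(x)|:x\in\mathbb R^2,\ |x|\le\rho\}$.

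**Lemma 4.** *For $\beta\ge1$ and $0<\epsilon<1$ there is a constant $C_1=C_1(\beta,\epsilon)$ with the following property. For every $\rho\ge2$ there is a $\delta>0$ such that, for every measurable real function $\tilde I$, the set*

$$
\Big\{A\in\mathcal B_\beta:\int_{|x|<1/\delta}(|A|^2-\tilde I)^2\,d^2x\le\delta\Big\} \tag{12}
$$

*is covered by at most $e^{C_1\rho}$ balls of $\|\cdot\|_\rho$-radius $\epsilon$ with centres in $\mathcal B_\beta$.*

The proof is in Appendix C. The exponent grows like the perimeter of the region, so the cost per unit area vanishes as $\rho\to\infty$.

## 4 Perturbed speckle patterns

### 4.1 A fixed perturbation

**Lemma 5.** *For fixed $Q<1$, $\ \lim_{S\to\infty}\mathcal R(Q,S)=\ln[1/(1-Q)]$.*

*Proof.* Since $X$, $\hat X$, $Y_T$ form a Markov chain,

$$
\mathbf I(X;Y_T)=n_T\ln\frac1{1-Q}-\mathbf I(X;\hat X|Y_T).
$$

As in [9, 10], we bound the last term by supplying a label that resolves the ambiguity of the field. In this proof $\hat A=A_{\hat X}$.

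*Estimating the intensity.* The function $u=|\hat A|^2-v\in\mathcal E$ has covariance at most $4\pi v$, and $Y_T$ determines $Uu+\sqrt{4\pi/S}\,Z$. Invert $U|_{\mathcal E}$ on the singular directions with squared singular value at least $S^{-1/2}$, and estimate the other components by zero. By Lemma 2 this gives an estimate $\tilde I$ with

$$
\limsup_{T\to\infty}T^{-2}\,\mathbb E\big\|\tilde I-|\hat A|^2\big\|^2\le C\big[b(S^{-1/2})+S^{-1/2}\big]=:\eta(S). \tag{13}
$$

Here $\eta(S)\to0$ as $S\to\infty$.

*Growth of the field.* We have $\mathbb E|\hat A(\zeta)|^2\le ve^{2|\operatorname{Im}\zeta|}$, and $(1+|\zeta|)^{-6}$ is integrable on $\mathbb C^2$. The submean inequality on unit balls therefore gives

$$
\mathbb E\sup_\zeta|\hat A(\zeta)|^2e^{-2|\operatorname{Im}\zeta|}(1+|\zeta|)^{-6}\le C.
$$

So each real translate of $\hat A$ lies outside $\mathcal B_\beta$ with probability at most $C/\beta^2$.

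*The label.* Fix $\beta,\epsilon,\rho$ and take $\delta$ from Lemma 4. Divide the torus into $\lceil T/\rho\rceil^2$ equal squares. Call a square good if, with its centre as origin, $\hat A$ belongs to the set (12). By (13) and Markov's inequality, the expected fraction $\theta$ of bad squares satisfies

$$
\limsup_{T\to\infty}\theta\le C/\beta^2+C(\rho,\delta)\,\eta(S).
$$

Fix a finite $\epsilon$-net of $\mathcal B_\beta$ for $\|\cdot\|_\rho$. For each square, given $Y_T$, choose a list of at most $e^{C_1\rho}$ net elements that maximises the conditional probability of containing a $2\epsilon$-approximation of $\hat A$. By Lemma 4, the probability of failure is at most the probability that the square is bad.

Let $\Theta$ record, for each square, the first successful position in the list, or failure. Let $\tilde A$ equal the selected function on each square, and zero in case of failure. Since $\mathbb E|\hat A(x)|^4=2v^2$, the Cauchy–Schwarz inequality gives

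$$
\mathsf H(\Theta)\le\lceil T/\rho\rceil^2(C_1\rho+1),\qquad T^{-2}\,\mathbb E\|\tilde A-\hat A\|^2\le4\epsilon^2+C\sqrt\theta.
$$

Projecting $\tilde A$ onto $E$ yields a function $\tilde X$ of $(Y_T,\Theta)$ with $2\pi|\tilde X-\hat X|^2\le\|\tilde A-\hat A\|^2$.

*Conclusion.* Write $X=\sqrt Q\hat X+\sqrt{1-Q}\,X^\perp$, where $X^\perp$ is standard Gaussian and independent of $(\hat X,Y_T,\Theta)$. Bounding the entropy of $X-\sqrt Q\tilde X$ by that of a Gaussian, we get

$$
\mathbf I(X;\hat X|Y_T)\le\mathsf H(\Theta)+\mathbf I(X;\hat X|Y_T,\Theta)\le\mathsf H(\Theta)+\frac{Q\,\mathbb E|\tilde X-\hat X|^2}{2(1-Q)}.
$$

Divide by $n_T$. Let $T\to\infty$, $S\to\infty$, $\rho\to\infty$, $\beta\to\infty$ and $\epsilon\to0$, in that order. The right-hand side tends to zero. ∎

### 4.2 Key extraction

We now prove part (a). For $Q<1$, the Markov chain $Y_T',X,\hat X,Y_T$ gives

$$
\mathbf I(X;Y_T)-\mathbf I(Y_T';Y_T)=\mathbf I(X;Y_T|Y_T')\le\mathbf I(X;\hat X|Y_T')=\mathbf I(X;\hat X)-\mathbf I(Y_T';\hat X).
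$$

By the symmetry between $X$ and $\hat X$,

$$
0\le\mathcal R(Q,S)-\mathcal R(Q,S,S')\le\ln\frac1{1-Q}-\mathcal R(Q,S'). \tag{14}
$$

By Lemma 5 the right-hand side vanishes as $S'\to\infty$.

For $Q=1$, the vector $Y_T-\sqrt{S/S'}\,Y_T'$ is white noise of variance $1+S/S'$. Hence $\mathbf I(X;Y_T|Y_T')\le Cn_T\ln(1+S/S')$. In both cases

$$
\lim_{S'\to\infty}\mathcal R(Q,S,S')=\mathcal R(Q,S). \tag{15}
$$

Data processing gives $\mathbf I(Y';Y)\le\mathbf I(G;Y)\le\mathbf I(\alpha;Y)$. So the limits in (a) exist, with $\mathcal R_1=\mathcal R(Q,S)$ and $\mathcal R_2=\mathcal R(Q,S,S)$.

The converse is the usual one [3, 4]. By Fano's inequality, $\mathsf H(K|W)\le\mathbf I(K,W;Y)+o(n)$. The first term on the right is at most the mutual information between the enrolled data and $Y$.

For achievability we use random coding and hide the measurement among decoys, in the spirit of [11]. Choose $K$ uniformly in $\mathcal K$. Publish a list indexed by $\mathcal K$, with $Y'$ in position $K$ and independent samples from the law of $Y'$ elsewhere. The list is independent of $K$.

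The decoder looks for the unique entry $y'$ with $\iota(y',Y)>\ln|\mathcal K|+n\epsilon$. Each decoy passes with probability at most $e^{-n\epsilon}/|\mathcal K|$. If the rate is below $\mathcal R(Q,S,S')-\epsilon$, then by Lemma 1 the true entry passes with probability tending to one.

This settles noisy enrolment. In the noiseless case the enrolling party adds the noise $\delta G'$ itself, and (15) applies. Part (a) is proved.

### 4.3 Weak perturbations

When $1-Q$ is of order $1/S$, the perturbation and the detector noise compete. We treat this range with two second-moment bounds.

Let $V$ be a standard Gaussian vector, let $N$ be square-integrable and uncorrelated with $V$, and let $Z$ be standard Gaussian and independent of both. For any matrix $F$ and any $\Sigma\ge1+\operatorname{Cov}N$,

$$
\tfrac12\ln\det(1+F^{\rm T}\Sigma^{-1}F)\le\mathbf I(V;FV+N+Z)\le\tfrac12\ln\det(1+F^{\rm T}F)+\tfrac12\operatorname{tr}\operatorname{Cov}N. \tag{16}
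$$

The left inequality is the worst-case uncorrelated noise bound [12]. It holds because the best affine estimate of $V$ has error covariance at most $(1+F^{\rm T}\Sigma^{-1}F)^{-1}$. The right inequality follows from the Gaussian bound on the output entropy and the concavity of $\ln\det$.

Write $\hat X=B_1$, where $B$ is a standard Brownian motion in $\mathbb R^{2n_T}$. For $0\le s\le1$ put

$$
\Phi(s)=\mathcal R(1,S)-\mathcal R(1-s,S).
$$

For $0\le t<s\le1$ the chain rule gives

$$
\Phi(s)-\Phi(t)=\lim_{T\to\infty}n_T^{-1}\,\mathbf I(B_{1-t};Y_T|B_{1-s})\le\ln(s/t). \tag{17}
$$

The inequality is obtained by replacing $Y_T$ with $B_1$.

Condition on $B_{1-s}=X_0$, and let $V_1=B_{1-t}-B_{1-s}$ and $V_2=B_1-B_{1-t}$. Since $f$ is quadratic,

$$
f(\hat X)=f(X_0)+J_{X_0}V_1+J_{X_0}V_2+f(V_1+V_2).
$$

The last term is even in $(V_1,V_2)$, so it is uncorrelated with both. Its covariance is $s^2\operatorname{Cov}f(X)$. Moreover, $J_{B_{1-s}}$ has the law of $\sqrt{1-s}\,J_X$.

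By (7) we may apply (16) with $\Sigma=1+vSs^2+StJ_{X_0}J_{X_0}^{\rm T}$. By (9) we may then pass to the limit along the subsequence defining $\nu$. This yields

$$
\Phi(s)-\Phi(t)\ge\int\ln\frac{1+Ss^2+s(1-s)S\mu}{1+Ss^2+t(1-s)S\mu}\,d\nu. \tag{18}
$$

For $t=0$, the two sides of (16) give

$$
\ln(1-s)-Ss^2\le\Phi(s)-\Psi(sS)\le\tfrac12Ss^2. \tag{19}
$$

Let $s_1$ be the largest power of two not exceeding $S^{-2/3}$. By (19), $\Phi(s)=\Psi(sS)+o(1)$ as $S\to\infty$, uniformly for $s\le s_1$.

For larger $s$ we consider the deficit

$$
\Delta(s,t)=\ln(s/t)-\Phi(s)+\Phi(t).
$$

It is nonnegative by (17), and additive over adjacent intervals. For $s\le\frac12$, (18) and $\ln(1+y)\le y$ imply

$$
\Delta(s,s/2)\le\int\frac{1+Ss^2}{1+Ss^2+sS\mu/2}\,d\nu\le\int\Big[\min\Big(1,\frac{2s}\mu\Big)+\min\Big(1,\frac2{sS\mu}\Big)\Big]d\nu.
$$

Fix a power of two $s_0\le\frac12$ and sum over $s=s_0,s_0/2,\dots,2s_1$. Since $\sum_{i\ge0}\min(1,2^{-i}y)\le6\ln(1+y)$ for $y\ge0$, we obtain

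$$
\Delta(s_0,s_1)\le6\,\omega(2s_0)+6\,\omega\big(1/(s_1S)\big).
$$

The last term vanishes as $S\to\infty$, by (11). So does $\Delta(1,s_0)=\ln(1/s_0)-\mathcal R(1-s_0,S)$, by Lemma 5. Letting $s_0\to0$ afterwards, we conclude that

$$
\lim_{S\to\infty}\Delta(1,s_1)=0. \tag{20}
$$

By (20) and (11), both $\Phi(s)-\Phi(s_1)$ and $\Psi(sS)-\Psi(s_1S)$ equal $\ln(s/s_1)+o(1)$, uniformly for $s\ge s_1$. Hence

$$
\sup_{0\le s\le1}|\Phi(s)-\Psi(sS)|\to0. \tag{21}
$$

Since $\mathcal R(Q,S)=\Phi(1)-\Phi(1-Q)$, we have, uniformly in $Q$,

$$
\mathcal R_1(Q,S)=\int\ln\frac{1+S\mu}{1+(1-Q)S\mu}\,d\nu+o(1). \tag{22}
$$

This is (3) for $j=1$, because the two expressions for $\mathcal R_1$ differ by $\omega(1/S)$.

Finally, (21) shows that $\Psi(u)=\lim_{S\to\infty}\Phi(u/S)$, and $\Phi$ does not depend on the chosen limit point. The function $1-u\Psi'(u)=\int(1+u\mu)^{-1}d\nu$ determines $\nu$ by Stieltjes inversion. Therefore $\nu_T$ converges.

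### 4.4 Noisy enrolment

We prove (3) for $j=2$. First let $1-Q\ge S^{-5/6}$. By the case $j=1$ and (11), $\mathcal R(Q,S)=-\ln(1-Q)+o(1)$ uniformly. By (14) the same holds for $\mathcal R_2$. The integral in (3) equals $\ln(1-Q)+o(1)$, so the claim follows in this range.

Now let $1-Q<S^{-5/6}$. Put $t=1-\sqrt Q$ and $s=s_1$, so that $t/s\to0$. Write $X=X_0+V'$ and $\hat X=X_0+V$. Here $X_0$ is Gaussian with variance $1-s$ per coordinate. The Gaussian pair $(V',V)$ is independent of $X_0$, with variances $s$ and covariance $s-t$ per coordinate. Its covariance eigenvalues are $2s-t$ and $t$. By (6),

$$
\mathbf I(Y_T';Y_T)=2\,\mathbf I(\hat X;Y_T)-\mathbf I(X_0;Y_T',Y_T)-\mathbf I(V',V;Y_T',Y_T|X_0).
$$

We divide by $n_T$ and let first $T\to\infty$ and then $S\to\infty$. The following errors are uniform in $Q$.

- The first term gives $2(\ln S+\chi)+o(1)$, by (22).
- The second lies between $\mathbf I(X_0;Y_T)$ and $\mathbf I(X_0;X,\hat X)=n_T\ln\frac{1-t/2}{s-t/2}$. By (20) it gives $\ln(1/s)+o(1)$.
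- In the third we expand $f$ around $X_0$. The remainder $\sqrt S\,(f(V'),f(V))$ has covariance at most $2vSs^2$, with trace at most $2vSs^2n_T$. By (16) this term gives $\Psi((2s-t)S)+\Psi(tS)+o(1)$.

With (11) we obtain

$$
\mathcal R_2=\ln\frac S2+\chi-\Psi(tS)+o(1)=-\int\ln\Big(2t+\frac2{S\mu}\Big)d\nu+o(1).
$$

Since $1-Q=2t(1-t/2)$ and $t\to0$, part (b) is proved.

### 4.5 Arbitrary SNR

We use two inequalities from [13]. A smooth density on $\mathbb R^d$ with Fisher information $\mathcal J$ has entropy $h\ge\frac d2\ln(2\pi ed/\mathcal J)$. The entropy power $e^{2h/d}$ is superadditive for independent sums. Applying the first inequality to a posterior density gives a bound due to Efroimovich [14].

The posterior score of $\hat X$ given $Y_T$ is $-\hat X+\sqrt SJ_{\hat X}^{\rm T}Z$. By (9) its mean square is at most $2n_T(1+vS)$. Jensen's inequality gives

$$
h(\hat X|Y_T)\ge n_T\ln\frac{2\pi e}{1+vS}.
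$$

Apply the entropy power inequality to $X=\sqrt Q\hat X+\sqrt{1-Q}\,X^\perp$, conditionally on $Y_T$. Averaging, with the convexity of $y\mapsto\ln(e^y+c)$, gives

$$
e^{h(X|Y_T)/n_T}\ge2\pi e\Big(1-Q+\frac Q{1+vS}\Big).
$$

Since $h(X)=n_T\ln(2\pi e)$, the upper bound in (4) follows as $T\to\infty$.

For the lower bound, note that the integrand in (22) is at least $\ln\frac{1+S}{1+(1-Q)S}+\min(0,\ln\mu)$. By Lemma 3 this proves the bound for all $S$ above some $S_0$. For $S\le S_0$ it suffices to take $C\ge\ln(1+S_0)$. This completes the proof of the theorem. ∎

## 5 Comparison to the Gaussian approximation

Let $m$ be the number of Gabor coefficients, so that $m/n\to4\pi r/\ell^2$. Whatever covariance $\Sigma_G$ is inserted, (1) is at most $-\frac m2\ln(1-Q^2)$. For small $Q$ this is of order $nQ^2$, whereas (5) gives a key length of order $nQ$. Hence **(1) is not an upper bound on the key length**: it is exceeded for every sufficiently small $Q>0$ once $S$ is large enough.

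For a sharper comparison, compute $\Sigma_G$ from the Airy intensity covariance given in [1], before it is fitted there by a Gaussian curve. Its spectral density is positive precisely on $|p|<2$. By Szegő's theorem for block Toeplitz matrices [15], the log-determinant per lattice site converges to the average log-determinant of the symbol, if the symbol is continuous and positive definite. Thus

$$
\frac{\mathbf I_{\rm Gauss}}n\to\frac1{2\pi}\int_{\mathcal Z}\ln\frac{\det(\tilde\Sigma_N+\tilde\Sigma_G)}{\det(\tilde\Sigma_N+(1-Q^2)\tilde\Sigma_G)}\,d^2p,
$$

where a tilde denotes the symbol. For a resolving set, the rank of $\tilde\Sigma_G(p)$ is almost everywhere the number of aliases of $p$. This number integrates to $4\pi$ over $\mathcal Z$. As $S\to\infty$, the Gaussian estimate per mode therefore tends to $-2\ln(1-Q^2)$ for $Q<1$. For $Q=1$ it is asymptotic to $2\ln S$, which is twice the true value.

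The table lists the high-SNR limits in bits per mode.

| $Q$ | 0.1 | 0.3 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Key capacity | 0.152 | 0.515 | 1.00 | 3.32 | 6.64 |
| Gaussian estimate | 0.029 | 0.272 | 0.83 | 4.79 | 11.30 |

The estimate minus the capacity is $-\ln[1+Q(1-Q-Q^2)]$. So the estimate is too small for $0<Q<(\sqrt5-1)/2$ and too large above that value.

## 6 Summary

We have studied key extraction from unquantised Gabor coefficients in the random phase model with white Gaussian detector noise. For resolving Gabor sets, in the large image limit, we found the following.

- The mutual information per mode converges and equals the key capacity.
- At high SNR the capacity is given by (3), uniformly in the perturbation strength. For fixed $Q<1$ its limit is $\ln[1/(1-Q)]$, whichever resolving set is used.
- For noiseless enrolment, $\ln\frac{1+S}{1+(1-Q)S}$ is an upper bound at every SNR, and is tight to within a constant.

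We have not obtained a closed form for $\nu$, a numerical value for the constant in (4), or a rate of convergence in (3). The scheme of Section 4.2 uses an exponentially long list, so it establishes the capacity without being practical.

## Appendix A. Comparison with independent periodic patterns

We prove Lemma 1. Constants here may depend on $S$ and $S'$. We write $e(T)$ for quantities that tend to zero as $T\to\infty$. The notation $o(1)$ refers to the large image limit at fixed $T$.

**Continuity of log-densities.** The following is an $L^1$ variant of the entropy continuity of Polyanskiy and Wu [16]. Let $V,V^*\in\mathbb R^m$ be square-integrable. Suppose that each of their densities $\varrho,\varrho^*$ is the convolution of a probability measure with the centred Gaussian of covariance $\tau^2$ times the identity. With $D=\mathbb E|V-V^*|^2/\tau^2$,

$$
\mathbb E|\ln\varrho(V)-\ln\varrho^*(V^*)|\le2\sqrt{mD}+D+2. \tag{23}
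$$

Indeed, $\ln\varrho(y)+|y|^2/2\tau^2$ is convex, being the logarithm of a Laplace transform. Hence

$$
\ln\varrho(V)-\ln\varrho^*(V^*)\le|\nabla\ln\varrho(V)|\,|V-V^*|+\frac{|V-V^*|^2}{2\tau^2}+\frac{\varrho(V^*)}{\varrho^*(V^*)}.
$$

Convolution does not increase Fisher information, so $\mathbb E|\nabla\ln\varrho(V)|^2\le m/\tau^2$. The right-hand side is thus nonnegative with mean at most $\sqrt{mD}+D/2+1$. Exchanging $V$ and $V^*$ proves (23).

**Coupling to Gaussian fields.** Let $k=\lfloor\sqrt{z/L}\rfloor$, which tends to infinity. Divide the frequency plane into square cells, each containing $k^2$ points of $(2\pi/z)\mathbb Z^2$. Their side is $2\pi k/z=o(1/L)$. Keep the $N_c$ cells $\mathcal C$ that lie inside the unit disc, and call their centres $p_{\mathcal C}$. They contain all but a vanishing fraction of $\Lambda_z$. Put

$$
\sigma_{\mathcal C}=\frac1k\sum_{p\in\mathcal C}\alpha_p,\qquad\sigma'_{\mathcal C}=\frac1k\sum_{p\in\mathcal C}\alpha_p(e^{i\varepsilon_p}-\sqrt Q).
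$$

By orthogonality, $A(x)$ differs from $N_c^{-1/2}\sum_{\mathcal C}\sigma_{\mathcal C}e^{ip_{\mathcal C}\cdot x}$ by $o(1)$ in mean square, uniformly on the image. The same holds for $\hat A-\sqrt QA$, with $\sigma'$ in place of $\sigma$.

By the central limit theorem and convergence of second moments, $\sigma_{\mathcal C}$ tends to a standard complex Gaussian in quadratic Wasserstein distance. Given $\alpha$, the variable $\sigma'_{\mathcal C}$ is a sum of independent centred terms bounded by $2/k$, and

$$
\mathbb E(|\sigma_{\mathcal C}'|^2\,|\,\alpha)=1-Q,\qquad|\mathbb E(\sigma_{\mathcal C}'^{\,2}\,|\,\alpha)|\le k^{-2}\Big|\sum_{p\in\mathcal C}\alpha_p^2\Big|.
$$

The last quantity tends to zero in probability. By Lindeberg's theorem, so does the Wasserstein distance between the conditional law and the circular Gaussian of variance $1-Q$. This distance is at most 2, so it also tends to zero in mean square.

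Use optimal couplings, with fresh randomness for each cell and each of the two variables. We obtain independent standard complex Gaussians $g_{\mathcal C},g'_{\mathcal C}$ with

$$
\mathbb E|\sigma_{\mathcal C}-g_{\mathcal C}|^2+\mathbb E|\sigma'_{\mathcal C}-\sqrt{1-Q}\,g'_{\mathcal C}|^2=o(1).
$$

By construction $(\alpha,g)$ is independent of $\varepsilon$, and $g'$ is independent of $(\alpha,g)$. The errors are centred and independent between cells.

With further fresh randomness, complete $g$ and $g'$ to complex white noises $\xi,\xi'$ on $\mathbb R^2$, whose Fourier transforms have normalised cell integrals $g_{\mathcal C},g'_{\mathcal C}$. Put $\hat\xi=\sqrt Q\xi+\sqrt{1-Q}\xi'$, and let $\Pi$ be the projection onto frequencies $|p|<1$. Then $A$ and $\hat A$ differ from $\sqrt{4\pi}\,\Pi\xi$ and $\sqrt{4\pi}\,\Pi\hat\xi$ by $o(1)$ in mean square, uniformly on the image.

**Coupling to tiles.** Place $\lfloor L/T\rfloor^2$ lattice-aligned tiles $\mathcal T$ of side $T$ in the image. Let $\Pi_{\mathcal T}$ project onto the span of the functions $e_p=T^{-1}1_{\mathcal T}e^{ip\cdot x}$, $p\in\Lambda_T$. The pairs $\sqrt{4\pi}\,(\Pi_{\mathcal T}\xi,\Pi_{\mathcal T}\hat\xi)$ are independent copies of $(A_X,A_{\hat X})$. Moreover,

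$$
\mathbb E\|1_{\mathcal T}\Pi\xi-\Pi_{\mathcal T}\xi\|^2=\frac{T^2}{4\pi}+n_T-2\sum_{p\in\Lambda_T}\|\Pi e_p\|^2=T^2e(T),
$$

because $\|\Pi e_p\|\to1$ uniformly on compact subsets of $|p|<1$. The same holds for $\hat\xi$.

All these fields have bounded eighth moments; for (2) this is Khintchine's inequality. By Hölder's inequality, the mean square difference between true and tile intensities, averaged over the tiles, is therefore at most $e(T)+o(1)$.

Define $Y^*$ on each tile by applying $\mathcal G$ to the perturbed tile intensity plus the actual detector noise restricted to that tile. Fill the $o(n)$ remaining coordinates with independent standard Gaussians. Define $Y'^*$ likewise.

Inside a tile, intensity errors pass to the coefficients with a bounded factor, since $\int|\Gamma_j|$ and $\sum_{x_0}|\Gamma_j(x-x_0)|$ are bounded. The Gaussian tails that cross the tile boundary contribute at most $CT$ per tile to the total mean square error, for both signal and noise. Thus

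$$
\mathbb E|Y-Y^*|^2+\mathbb E|Y'-Y'^*|^2\le n\,(e(T)+o(1)).
$$

**Conclusion.** All noise covariances are bounded below (Section 2.3), so (23) applies with a fixed $\tau$. Apply it to $Y$ and $Y^*$, both unconditionally and conditionally on $(\alpha,\xi)$. The conditional law of $Y$ depends only on $\alpha$, and that of $Y^*$ is a product over tiles. We obtain

$$
\Big|\frac{\mathbf I(\alpha;Y)}n-v\,\frac{\mathbf I(X;Y_T)}{n_T}\Big|\le e(T)+o(1).
$$

The first ratio does not involve $T$, and the second does not involve $L$ or $z$. So both converge, to the same limit.

Next apply (23) to $Y'$, $Y$ and $(Y',Y)$. It gives $\mathbb E|\iota-\iota^*|\le n(e(T)+o(1))$, where $\iota^*$ is the corresponding quantity for $(Y'^*,Y^*)$. Now $\iota^*$ is a sum of i.i.d. integrable terms, one per tile, each with mean $\mathbf I(Y_T';Y_T)$. The same argument and the law of large numbers prove the remaining assertions. ∎

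## Appendix B. The linear response and random resultants

We prove (10) for large $T$. Let $D$ be the largest integer with $2\pi D/T<1$, and put $d=2D$.

**Restriction to lines.** Take $4D+1$ equally spaced horizontal lines on the torus. Averaging over them reproduces exactly the mean squares of $g_1$, $g_2$ and $\bar A_Xg_1+A_Xg_2$ in (8).

On one line write $A_X=\zeta^{-D}P(\zeta)$, with $\zeta=e^{2\pi ix_1/T}$ and $P=\sum_{j=0}^da_j\zeta^j$. The $a_j$ are independent circular Gaussians. Their variances $c_j$ equal $4\pi/T^2$ times the number of points in the corresponding column of $\Lambda_T$. Thus $c_j=c_{d-j}>0$ and $\sum c_j=v$.

Put $P^*(\zeta)=\zeta^d\overline{P(1/\bar\zeta)}$. The map (8) is then a restriction of the direct sum, over the lines, of the maps $(g_1,g_2)\mapsto P^*g_1+Pg_2$ on polynomials of degree at most $d$. Restriction to a subspace cannot increase the number of small singular values.

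On polynomials of degree below $d$, a subspace of codimension two, each summand is the $2d\times2d$ Sylvester matrix. Its determinant is $\pm\operatorname{Res}(P,P^*)$. Let $\mu_i$ be its squared singular values. The first part of (10) holds with

$$
F_T(\epsilon)=\frac{4D+1}{2n_T}\,\mathbb E\,\#\{i:\mu_i<\epsilon\}.
$$

We have $\mathbb E\sum\mu_i=2dv$ and

$$
\int_0^1\#\{i:\mu_i<\epsilon\}\frac{d\epsilon}\epsilon\le\sum_i\mu_i-\ln|\operatorname{Res}(P,P^*)|^2.
$$

It therefore remains to prove that

$$
\mathbb E\ln|\operatorname{Res}(P,P^*)|\ge-Cd. \tag{24}
$$

**Decoupling.** Let $P_1,P_2$ be independent copies of $P$. For $|u|=1$, the polynomial $P_u=(P_1+uP_2)/\sqrt2$ has the law of $P$, and

$$
|\operatorname{Res}(P_u,P_u^*)|=2^{-d}\,|\operatorname{Res}(P_1+uP_2,\ uP_1^*+P_2^*)|.
$$

The last resultant is a polynomial in $u$. The mean of its log-modulus over the unit circle is at least the value at $u=0$. Since $P_2^*$ has the law of $P_2$,

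$$
\mathbb E\ln|\operatorname{Res}(P,P^*)|\ge\mathbb E\ln|\operatorname{Res}(P_1,P_2)|-d\ln2. \tag{25}
$$

**The independent case.** We use the standard formula for the density of zeros [17]. The resulting Legendre integral is of a type familiar from toric heights [18].

Let $\kappa(t)=\ln\sum_jc_je^{jt}$, and let $\gamma$ be Euler's constant. Then $\mathbb E\ln|P(\zeta)|^2=\kappa(\ln|\zeta|^2)-\gamma$. Let $\zeta_i$ be the zeros of $P_1$, and put $t_i=\ln|\zeta_i|^2$. Jensen's formula gives

$$
\ln c_d+\mathbb E\sum_i\max(t,t_i)=\kappa(t).
$$

So the $t_i$ have mean density $\kappa''$. From $\operatorname{Res}(P_1,P_2)=a_d^d\prod_iP_2(\zeta_i)$, with $a_d$ the leading coefficient of $P_1$, we get

$$
\mathbb E\ln|\operatorname{Res}(P_1,P_2)|^2=d\ln c_d+\int\kappa\kappa''\,dt-2d\gamma=-2\int_0^d\kappa^*(y)\,dy-2d\gamma. \tag{26}
$$

Here $\kappa^*(y)=\sup_t[yt-\kappa(t)]$. For the second equality, substitute $y=\kappa'(t)$, so that $\kappa=y\kappa^{*\prime}-\kappa^*$. Then integrate by parts and use $\kappa^*(d)=-\ln c_d$.

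For $y\ge d/2=\kappa'(0)$ the supremum may be restricted to $t\ge0$, which gives $\kappa^*(y)\le-\ln\sum_{j\ge y}c_j$. The integer points with $|j_1|+|j_2|\le D$ all correspond to points of $\Lambda_T$. So for $0\le i\le D$ the last $i+1$ columns contain at least $(i+1)^2$ points. Hence

$$
\kappa^*(y)\le\ln\frac{T^2}{4\pi(d-y)^2}\qquad(d/2\le y<d).
$$

Since $\kappa^*(y)=\kappa^*(d-y)$ and $T/d\to\pi$, we have $\int_0^d\kappa^*\le Cd$. With (25) and (26) this proves (24). ∎

## Appendix C. Counting fields with the same intensity

We prove Lemma 4. The connection between phase retrieval ambiguities and irreducible factors is classical [19, 20]. We need only a bound on the number of factors whose zeros enter a given ball.

We use two facts from [21]. Let $F$ be entire on $\mathbb C^2$, with $F(x_0)\ne0$. Let $a(t)$ be the area of its zero set, with multiplicity, in the ball of radius $t$ about $x_0$.

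- *Jensen's formula.* The mean of $\ln|F|$ over the sphere of radius $s$ about $x_0$ equals $\ln|F(x_0)|+\int_0^sa(t)\,dt/(\pi t^3)$.
- *Lelong's bound.* A closed complex curve in $\mathbb C^2$ has area at least $\pi s^2$ in any ball of radius $s$ centred on the curve.

Constants below may depend on $\beta$ and $\epsilon$, but not on $\rho$. Let $\mathcal F\subset\mathcal B_\beta$ consist of functions with a common modulus on $\mathbb R^2$ and pairwise $\|\cdot\|_\rho$-distances at least $\epsilon$. We first show that

$$
|\mathcal F|\le e^{C_1\rho}. \tag{27}
$$

We may assume $|\mathcal F|\ge2$. The common modulus is then at least $\epsilon/2$ at some real point $x_0$ with $|x_0|\le\rho$. Write $\mathbb B_s$ for the complex ball of radius $s\rho$ about $x_0$. Every $A\in\mathcal F$ satisfies

$$
\ln|A|\le C\rho\ \text{ on }\mathbb B_{64},\qquad\ln|A(x_0)|\ge-C. \tag{28}
$$

**The zeros.** The entire function $F(\zeta)=A(\zeta)\overline{A(\bar\zeta)}$ is the same for all $A\in\mathcal F$, since it is determined by its values on $\mathbb R^2$. Jensen's formula, (28) and the monotonicity of $a$ give $a(32\rho)\le C\rho^3$.

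Each irreducible component of $\{F=0\}$ that meets $\mathbb B_{16}$ has area at least $\pi(16\rho)^2$ in $\mathbb B_{32}$. The multiplicities $m_i$ of these components therefore satisfy $\sum m_i\le C\rho$.

Along the $i$-th component, $A$ vanishes to an order between $0$ and $m_i$. Hence $\mathcal F$ splits into at most $\prod(m_i+1)\le2^{C\rho}$ classes, such that the members of a class have the same zeros in $\mathbb B_{16}$, with multiplicity.

**The zero-free factor.** Fix a member $A_0$ of a class. On $\mathbb B_{16}$ every member has the form $A=A_0e^g$. Here $g$ is holomorphic, purely imaginary at real points, and $|g(x_0)|\le\pi$.

By (28) and the submean inequality, the average of $\big|\ln|A|\big|$ over $\mathbb B_{16}$ is at most $C\rho$. So the harmonic function $\operatorname{Re}g$ has mean modulus at most $C\rho$ there. The interior gradient estimate and the Cauchy–Riemann equations give $|g|\le C\rho$ on $\mathbb B_8$. By Cauchy's estimate,

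$$
g(x_0+\zeta)=\sum_{i,j\ge0}g_{ij}\Big(\frac{\zeta_1}{4\rho}\Big)^i\Big(\frac{\zeta_2}{4\rho}\Big)^j,\qquad|g_{ij}|\le C\rho.
$$

On the real disc $|x|\le\rho$, the two ratios have modulus at most $\frac12$, and $|A_0|\le C\rho^3$. Two members of the class, with exponents $g$ and $\tilde g$, are thus at distance at most $C\rho^3\|g-\tilde g\|_\rho$.

Consequently a member is identified by its $O(\ln^2\rho)$ coefficients with $i+j\le C\ln\rho$, rounded to accuracy $c\rho^{-3}$. A class has at most $\exp(C\ln^3\rho)$ members. This proves (27).

**Approximate intensities.** Suppose that Lemma 4 fails, with this $C_1$, for some $\rho$ and all $\delta=1/j$. For each $j$ we can then choose $\lfloor e^{C_1\rho}\rfloor+1$ functions in $\mathcal B_\beta$ with pairwise distances at least $\epsilon$, whose intensities differ by at most $2/\sqrt j$ in $L^2(|x|<j)$.

By compactness they converge locally uniformly along a subsequence. The limits lie in $\mathcal B_\beta$, remain $\epsilon$-separated, and have a common modulus on $\mathbb R^2$. This contradicts (27). ∎
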